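# Piecewise Constant Eigenvectors from Two Steps of a Random Walk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If pairwise similarities are generated from two latent clusters, the random walk on the similarity graph should have an eigenvector that becomes constant on each cluster as the clusters grow. Neville, Adler, and Jensen state a theorem to this effect. We show by example that their statement needs further assumptions, and we give a short proof of a corrected version for similarities with bounded second moments and expected degrees of linear order. When the similarities are independent, with distributions determined by the clusters, their determinant condition suffices as long as it holds in the limit, and the convergence is uniform over the nodes. Here the proof compares rows of the two-step transition matrix, and uses neither matrix concentration nor an eigenvector perturbation bound. Under their weaker conditional independence hypothesis, one variance calculation gives mean-square convergence, provided that expected transition probabilities agree within each cluster and the relevant eigenvalue is isolated. Both provisos are implicit in the original argument, and neither can be deleted.

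**Categories and Subject Descriptors**

I.5.3 [**Pattern Recognition**]: Clustering

**Keywords**

Spectral Clustering, Random Walks, Block Models

## 1. INTRODUCTION

Spectral clustering divides a set of objects by thresholding an eigenvector of a normalized similarity matrix [17]. The method is easiest to justify when the eigenvector is *piecewise constant*, taking one value on the first cluster and a different value on the second. Meila and Shi [8] tie this property to the transition probabilities of a random walk. Noisy data do not satisfy their condition exactly, so it is natural to ask whether the property emerges in large samples.

The main theorem of Neville, Adler, and Jensen [11] says that it does. They assume that two similarities involving a common node are conditionally independent given that node, and that the $2\times2$ matrix of expected transition probabilities between clusters has nonzero determinant. Their argument combines Taylor approximations for ratios of random variables, the law of large numbers, a perturbation series for eigenvectors, and the criterion of [8].

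The aim of this paper is a simpler proof. We cannot prove the statement exactly as printed, because it is false: it fails for the *AttrOnly* metric of [11] with a single noisy attribute.¹ The original argument relies on two unstated assumptions. Its use of the law of large numbers presupposes that a node's attributes do not affect its expected transition probabilities, and its perturbation series presupposes an isolated eigenvalue.

Specifically, we do three things, always assuming bounded second moments and expected degrees of linear order. First, we prove the theorem in mean square under its original independence hypothesis, with these two assumptions made explicit and with no restriction on the relative sizes of the clusters. Second, for independent similarities whose distributions depend only on the clusters, we prove uniform convergence without making either assumption. We require only that the determinant stay away from zero. Third, we give examples showing that none of these three conditions can be deleted.

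¹ The definition of piecewise constant in [11, Section 3] requires the two values to differ. If they were allowed to coincide, the all-ones eigenvector would make the statement trivial.

## 2. SPECTRAL CLUSTERING

Let $\Delta=(A_1,A_2)$ be a partition of a set $V$ of $n$ nodes, and put $n_a=|A_a|$ and $s=\min(n_1,n_2)$. Let $\mathbf W=[S(i,j)]$ be a symmetric nonnegative similarity matrix with positive row sums $d_i$. (An isolated node may be given a loop of weight one.) The random walk has transition matrix $\mathbf P=\mathbf D^{-1}\mathbf W$, where $\mathbf D=\mathrm{diag}(d_i)$.

We use the inner product $\langle \mathbf x,\mathbf y\rangle=\sum_i d_ix_iy_i$ and its norm $\|\cdot\|$. In this inner product $\mathbf P$ is self-adjoint, with eigenvalues in $[-1,1]$. Since $\mathbf P\mathbf 1=\mathbf 1$, it commutes with the orthogonal projection onto $\mathbf 1^\perp$. We call its eigenvalues on $\mathbf 1^\perp$ *nontrivial*. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix.

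Let $\chi$ be the indicator vector of $A_1$, and let $\mathbf f$ be its projection onto $\mathbf 1^\perp$. All limits are taken as $s\to\infty$. An eigenvector $\mathbf x$ *converges to piecewise constant* w.r.t. $\Delta$ if it can be scaled so that

$$\mathbf x=\chi+\kappa\mathbf 1+\mathbf e,\qquad \|\mathbf e\|/\|\mathbf f\|\to0\ \text{ in probability},$$

where the scalar $\kappa$ may depend on the sample. The convergence is *uniform* if also $\|\mathbf e\|_\infty\to0$ in probability. We write $O_P$ and $o_P$ for orders in probability, and w.h.p. for "with probability tending to one."

## 3. ALGORITHM ANALYSIS

As in [11], each node $i$ has a random state $z_i$, such as its vector of attribute values. Define

$$m_i=\sum_{j\ne i}E[W_{ij}\mid z_i],\qquad t_i=\sum_{j\in A_1,\,j\neq i}E[W_{ij}\mid z_i].$$

Throughout, we assume that there are constants $C,c>0$ with

$$E[W_{ij}^2]\le C,\qquad m_i\ge cn. \tag{1}$$

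This is the dense setting of [11], where the similarity distributions have finite variance and do not change with $n$. The second bound excludes nodes with negligible similarity to the rest of the graph.

Let $\mathbf P_{ab}$ be the probability of stepping into $A_b$ from a uniformly chosen node of $A_a$. Since $\mathbf P_{a1}+\mathbf P_{a2}=1$, the determinant considered in [11] is

$$\rho=E[\mathbf P_{11}]E[\mathbf P_{22}]-E[\mathbf P_{12}]E[\mathbf P_{21}]=E[\mathbf P_{11}]-E[\mathbf P_{21}].$$

Let $\lambda$ be a nontrivial eigenvalue of $\mathbf P$ closest to $\rho$. Let $\gamma$ be the distance from $\rho$ to the nontrivial eigenvalues different from $\lambda$, with $\gamma=\infty$ if there are none.

We call the model *homogeneous* if $t_i/m_i$ equals a nonrandom number $\alpha$ on $A_1$ and a nonrandom number $\beta$ on $A_2$. We call it a *block model* if there are no states and the entries $W_{ij}$, $i<j$, are independent, with fixed distributions that depend only on the clusters of $i$ and $j$. A block model is automatically homogeneous, and it satisfies the independence hypothesis below.

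**Theorem:** *Consider a homogeneous model satisfying (1), in which $S(i,j)$ and $S(i,k)$ are conditionally independent given $z_i$ for all distinct $i,j,k$. As $|A_1|,|A_2|\to\infty$, we have $\lambda=\rho+O_P(s^{-1/2})$, and an eigenvector for $\lambda$ converges to piecewise constant w.r.t. $\Delta$ in each of the following cases:*

*(a) $\gamma\sqrt s\to\infty$ in probability;*

*(b) the model is a block model and $\rho$ is bounded away from zero.*

*In case (b) the convergence is uniform.*

We describe the idea here and give the complete proof in Appendix A. The vector $\mathbf P\chi$ lists the probabilities of stepping into $A_1$, and a variance calculation shows that it is nearly constant on each cluster. Hence $\mathbf P\mathbf f\approx\rho\mathbf f$. Expanding $\mathbf f$ in eigenvectors then locates $\lambda$ and proves (a).

For (b), any eigenvector $\mathbf x$ for $\lambda$ satisfies

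$$\lambda^2\,|x_i-x_{i'}|\;\le\;\|\mathbf x\|_\infty\sum_j\big|(\mathbf P^2)_{ij}-(\mathbf P^2)_{i'j}\big|. \tag{2}$$

Two nodes of one cluster can have very different rows in $\mathbf P$. Their rows in $\mathbf P^2$ nearly agree, because each entry is an average over the intermediate node. The determinant condition allows us to divide by $\lambda^2$, so $\mathbf x$ is nearly constant on each cluster. We need no information about the other eigenvalues.

In a block model with mean similarities $\mu_{ab}$ and clusters of proportional sizes, the condition in (b) amounts to $\mu_{11}\mu_{22}\ne\mu_{12}^2$. The proof of (b) applies to every eigenvector in $\mathbf 1^\perp$ whose eigenvalue stays away from zero. When $\rho>0$, this includes the eigenvector used by the normalized cut algorithm [17], and cutting it at the middle of its range recovers $\Delta$ exactly w.h.p.

## 4. SYNTHETIC DATA EXAMPLES

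Each example below satisfies (1) and the hypotheses printed in [11], yet has no eigenvector that converges to piecewise constant. The examples are not used in the proof of the theorem. For the first two, note that if $\mathbf x=\chi+\kappa\mathbf 1+\mathbf e$ has eigenvalue $\theta$, then

$$\|\mathbf P\chi-\theta\chi-(\theta-1)\kappa\mathbf 1\|=\|\theta\mathbf e-\mathbf P\mathbf e\|\le2\|\mathbf e\|. \tag{3}$$

### 4.1 A Noisy Attribute

Let $n_1=n_2$. Independently for each node, let $z_i\in\{0,1\}$ equal $\chi_i$ with probability $3/4$. Put $S(i,j)=1$ if $z_i=z_j$, and $S(i,j)=0$ otherwise. This is *AttrOnly* with one attribute.

All degrees are $(1+o_P(1))n/2$. The entry $(\mathbf P\chi)_i$ tends to $3/4$ when $z_i=1$ and to $1/4$ when $z_i=0$, so $\rho\to5/8-3/8=1/4$. Both values occur on a positive fraction of each cluster. The left side of (3) is therefore at least a constant multiple of $\|\mathbf f\|$ w.h.p., whatever $\theta$ and $\kappa$ are.

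The only eigenvalues here are $0$ and $1$, so the condition in (a) holds. Thus homogeneity cannot be deleted.

### 4.2 An Irrelevant Attribute

Let $n_1=n_2$ and $\sigma=2\chi-\mathbf 1$. Give node $i$ two attributes, its label $\sigma_i$ and an independent fair sign $\xi_i$. The *AttrOnly* similarity is

$$S(i,j)=(2+\sigma_i\sigma_j+\xi_i\xi_j)/4 .$$

This model is homogeneous, and $\rho\to1/2$. Write $[y]=n^{-1}\sum_iy_i$, and set $g=[\xi]$ and $h=[\sigma\xi]$. By the central limit theorem, $\sqrt n\,(g,h)$ tends to a pair of independent standard normal variables. The eigenvector equation reads

$$\theta(2+g\xi_i)x_i=2[x]+\sigma_i[\sigma x]+\xi_i[\xi x]. \tag{4}$$

Suppose that $\mathbf x$ converges to piecewise constant. Since $\|\mathbf P\sigma-\sigma/2\|_\infty=o_P(1)$, (3) gives $\theta\to1/2$ and $\kappa\to-1/2$. After doubling $\mathbf x$, we have $[(x-\sigma)^2]\to0$. Hence $[\sigma x]\to1$, while $[x]$, $[\xi x]$, and $[\sigma\xi x]$ tend to zero. Averaging (4) against $\sigma$ and against $\xi$ gives

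$$(2\theta-1)[\sigma x]=h[\xi x]-\theta g[\sigma\xi x],$$
$$h[\sigma x]=(2\theta-1)[\xi x]+(\theta-2)g[x].$$

The first equation yields $2\theta-1=o_P(n^{-1/2})$. The second then yields $h=o_P(n^{-1/2})$, which contradicts the central limit theorem. Thus the condition in (a) cannot be deleted, even when $\rho$ stays away from zero.

### 4.3 A Small Cluster

Let $n_1=\lfloor\sqrt{\log n}\rfloor$. Take a block model with zero diagonal whose entries are uniform on $[0,1]$, except that those within $A_1$ have density $2w$ on $[0,1]$. Outside an event of probability $o(1/n)$, all degrees are $(1+o(1))n/2$. Hence $\rho\sim n_1/(3n)$, which is nonzero. Also $\mu_{11}\mu_{22}\neq\mu_{12}^2$.

The eigenvalues are almost surely simple, because the discriminant of $\det(\theta\mathbf D-\mathbf W)$ is a polynomial in the entries that does not vanish for a path graph. So there are $2n$ eigenvectors up to positive scaling. For each one, list the $n_1$ nodes with the largest entries, breaking ties at random. Convergence to piecewise constant would imply that w.h.p. some list contains at least half of $A_1$.

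If all the entries were uniform, symmetry among the nodes would bound the probability of this event by $2n\cdot2^{n_1}(n_1/n)^{n_1/2}$. The density of our model relative to the uniform one is at most $2^{n_1^2}\le n$, so the probability still tends to zero. Thus the determinant in (b) must be nonzero in the limit, which is also how the argument in [11] uses it.

## 5. DISCUSSION

The first two examples locate the difficulties in [11]. The law of large numbers is applied there conditionally on a node's state, so its limit can depend on that state. The variance identity in footnote 4 of [11] omits the variance of the conditional mean, which would have shown this dependence. The perturbation series divides by differences of eigenvalues, for which no lower bound is given.

The most closely related prior work is that of Rohe, Chatterjee, and Yu [15], from whom we take the idea that squaring a random matrix averages out its noise. They show that the square of the normalized adjacency matrix approaches the square of a population matrix in Frobenius norm. They then apply Weyl's inequality and the Davis–Kahan theorem [3], pass from the squares back to the original matrices, and compute the population eigenvectors. The shortest other route we know combines a matrix concentration inequality with a perturbation bound [12]; Sarkar and Bickel [16] record its consequence for two blocks. Both routes give mean-square convergence. Uniform convergence is also known for block models with Bernoulli entries, through finer entrywise analyses [1, 4, 9].

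Our proof of (b) compares two rows of the observed matrix with each other. This removes the population eigenvectors, the spectral norm estimate, and the eigengap from the argument, and it gives uniform convergence directly from a scalar tail bound. The contribution is this simplification. Several of the works above also treat sparse graphs, which lie outside both [11] and this paper.

The individual ingredients have precedents. Inequality (2) is a finite version of the observation of Lovász and Szegedy [6, Lemma 3.17] that eigenfunctions of a graphon with nonzero eigenvalue are continuous in the distance between rows of its square. Pons and Latapy [14] cluster nodes by comparing rows of powers of $\mathbf P$, and they relate that distance to eigenvectors. Mukherjee and Zhang [10] and Mao and Zhang [7] use matrix powers to avoid the Davis–Kahan theorem in block models. Step 2 of our proof is the classical residual bound [13], which is the one-vector case of [3]. The truncation in Section A.1 is a standard argument of the kind used in [2]. Both are proved in full below.

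Finally, von Luxburg, Belkin, and Bousquet [18] show that, for continuous positive similarity functions, eigenvectors for simple isolated eigenvalues converge to functions of the node's state. Section 4.1 reflects the fact that such a function need not be determined by the cluster.

## 6. CONCLUSIONS AND FUTURE WORK

We have given an elementary proof of a corrected form of the theorem of [11]. In a dense block model with finite variances, a determinant bounded away from zero supplies an eigenvalue bounded away from zero, and two steps of the walk make its eigenvector nearly piecewise constant. Under conditional independence alone, the mean-square conclusion holds for dense homogeneous models with an isolated eigenvalue. Noisy attributes can violate homogeneity, so the choice of similarity metric can matter even in the limit. It would be interesting to know whether comparing longer walks gives an equally short proof for sparse graphs.

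## APPENDIX

## A. PROOF OF THEOREM

**Theorem:** *Consider a homogeneous model satisfying (1), in which $S(i,j)$ and $S(i,k)$ are conditionally independent given $z_i$ for all distinct $i,j,k$. Then $\lambda=\rho+O_P(s^{-1/2})$. An eigenvector for $\lambda$ converges to piecewise constant w.r.t. $\Delta$ if (a) $\gamma\sqrt s\to\infty$ in probability, and it does so uniformly if (b) the model is a block model and $\rho$ is bounded away from zero.*

We use Hoeffding's inequality [5] in the following form. A sum of at most $n$ independent mean-zero variables, each bounded by $M$ in absolute value, exceeds $3M\sqrt{n\log n}$ in absolute value with probability at most $2n^{-9/2}$.

PROOF. **Step 1: $\mathbf f$ is nearly an eigenvector.** Put

$$T_i=\sum_{j\in A_1}W_{ij},\qquad Y_i=|T_i-t_i|+|d_i-m_i|,\qquad u_i=\frac{T_i}{d_i}-\frac{t_i}{m_i}.$$

The variables $W_{ij}-E[W_{ij}\mid z_i]$, $j\ne i$, are uncorrelated, so (1) gives $E[Y_i^2]=O(n)$. Both ratios in $u_i$ lie in $[0,1]$, and

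$$m_iu_i=(T_i-t_i)-\frac{T_i}{d_i}(d_i-m_i),\qquad d_iu_i=(T_i-t_i)-\frac{t_i}{m_i}(d_i-m_i).$$

Hence $|u_i|\le Y_i/(cn)$ and $d_i|u_i|\le Y_i$. It follows that $E|u_i|=O(n^{-1/2})$ and $E\|\mathbf u\|^2=O(n)$. By homogeneity,

$$\mathbf P\chi=(\alpha-\beta)\chi+\beta\mathbf 1+\mathbf u. \tag{5}$$

Averaging (5) over each cluster and taking expectations gives $\rho=\alpha-\beta+O(n^{-1/2})$.

The total degree $v_a$ of $A_a$ is at least $cnn_a-\sum_{i\in A_a}Y_i$, which exceeds $cnn_a/2$ w.h.p. by Markov's inequality. So $\|\mathbf f\|^2=v_1v_2/(v_1+v_2)\ge cns/4$ w.h.p. Projecting (5) onto $\mathbf 1^\perp$ now gives

$$\|\mathbf P\mathbf f-\rho\mathbf f\|=O_P(s^{-1/2})\,\|\mathbf f\|.$$

**Step 2: the eigenvalue, and case (a).** Write $\mathbf f=\sum_\theta\mathbf f_\theta$, where $\theta$ runs over the distinct nontrivial eigenvalues and $\mathbf P\mathbf f_\theta=\theta\mathbf f_\theta$. By orthogonality and Step 1,

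$$\sum_\theta(\theta-\rho)^2\|\mathbf f_\theta\|^2=O_P(1/s)\,\|\mathbf f\|^2 .$$

The left side is at least $(\lambda-\rho)^2\|\mathbf f\|^2$, so $\lambda=\rho+O_P(s^{-1/2})$. It is also at least $\gamma^2\|\mathbf f-\mathbf f_\lambda\|^2$. This proves (a), with $\mathbf x=\mathbf f_\lambda$.

**Step 3: case (b).** Here $m_i$ is nonrandom and depends only on the cluster of $i$. Fix $\varepsilon\in(0,1)$, and put $B_{ij}=\min(W_{ij},L)/m_i$. For a large enough constant $L$,

$$\|\mathbf P-\mathbf B\|_\infty\le\varepsilon\quad\text{w.h.p.} \tag{6}$$

Indeed, if the similarities are bounded by $L$, as they are for every metric in [11], the left side is $\max_i|1-d_i/m_i|$, which tends to zero by Hoeffding's inequality. Section A.1 covers unbounded similarities. From (6) we get $\|\mathbf P^2-\mathbf B^2\|_\infty\le3\varepsilon$ w.h.p.

Let $i\neq i'$ lie in the same cluster. Then

$$(\mathbf B^2)_{ij}-(\mathbf B^2)_{i'j}=\sum_k(B_{ik}-B_{i'k})B_{kj},$$

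and every term is bounded by $M=L^2/(cn)^2$. Suppose that $j\notin\{i,i'\}$. The terms with $k\notin\{i,i',j\}$ are independent, since they involve disjoint sets of similarities. They have mean zero, since $B_{ik}$ and $B_{i'k}$ have the same distribution and are independent of $B_{kj}$. Apply Hoeffding's inequality to all of the at most $n^3$ triples $(i,i',j)$. Allowing for the three omitted terms and the two omitted columns, we find that w.h.p., for all such $i,i'$,

$$\sum_j\big|(\mathbf B^2)_{ij}-(\mathbf B^2)_{i'j}\big|\le n\big(3M\sqrt{n\log n}+3M\big)+2nM=o(1).$$

The same sum for $\mathbf P^2$ is thus at most $6\varepsilon+o(1)$ w.h.p. As $\varepsilon$ is arbitrary, it is $o_P(1)$, uniformly over pairs in the same cluster.

Let $\mathbf x\perp\mathbf 1$ be an eigenvector for $\lambda$, scaled so that $\max_ix_i-\min_ix_i=1$. It takes both signs, so $\|\mathbf x\|_\infty\le1$. By Step 2, $\lambda$ is bounded away from zero w.h.p. Subtracting rows $i$ and $i'$ of $\lambda^2\mathbf x=\mathbf P^2\mathbf x$ gives (2), so $\mathbf x$ varies by $o_P(1)$ on each cluster. Its maximum and minimum therefore lie in different clusters w.h.p. After a possible change of sign,

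$$\mathbf x=\chi+\kappa\mathbf 1+\mathbf e,\qquad\|\mathbf e\|_\infty=o_P(1).$$

Finally, (1) bounds $\alpha$ and $\beta$ by $O(n_1/n)$, and it bounds $1-\alpha$ and $1-\beta$ by $O(n_2/n)$. Since $\alpha-\beta$ stays away from zero, $s$ has order $n$. Thus $\|\mathbf e\|^2\le(v_1+v_2)\|\mathbf e\|_\infty^2=o_P(n^2)$ is negligible compared with $\|\mathbf f\|^2$. □

### A.1 Unbounded Similarities

It remains to prove (6) when only the variances are finite. Let $X\ge0$ have $E[X^2]<\infty$, and fix $\eta>0$. We claim that a sum of at most $n$ independent copies of $X$ differs from its mean by more than $\eta n$ with probability $o(1/n)$.

Replace each copy by $X'=X\,1\{X\le n\}$. This changes the sum with probability at most $n\Pr(X>n)=o(1/n)$, and it changes the mean by $o(n)$. Dominated convergence gives $E[X'^4]=o(n^2)$. The new sum therefore has fourth central moment at most

$$16nE[X'^4]+3n^2E[X^2]^2=o(n^3),$$

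and Markov's inequality proves the claim.

Choose $L$ so that $E[(W_{ij}-L)_+]\le c\varepsilon/2$ for all $i\ne j$. Apply the claim to $W_{ij}$ and to $(W_{ij}-L)_+$, summed over $j\neq i$ in either cluster, and take a union bound over the rows. The diagonal is negligible, since $\max_iW_{ii}=o_P(n)$ by (1). Uniformly in $i$, we obtain

$$\sum_j|P_{ij}-B_{ij}|\le\frac{|d_i-m_i|+\sum_j(W_{ij}-L)_+}{m_i}\le\frac\varepsilon2+o_P(1),$$

which gives (6).
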